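# Worst-Case Rates of Bias Estimation and Bandwidth Matrix Choice for Normal Kernel Estimates of Multivariate Density Derivatives

Claude

*Autonomous unpublished manuscript*

## Introduction

A data-driven choice of a bandwidth matrix rests on an estimate of the integrated square bias. Horová and Zelinka (2007) used an estimate of the bootstrap type (Taylor (1989)) which needs no pilot bandwidth. Horová et al. (2011) stated expansions of its mean and variance at a single bandwidth and for a smooth density. They treated two cases: univariate derivatives, and a multivariate density with a full matrix. Full matrices were later studied for the gradient by Horová et al. (2013) and for all derivatives by Chacón and Duong (2013). For smooth densities, root-$n$ selectors and lower bounds are also known (Hall and Marron (1991), Wu and Tsai (2004)).

Results without smoothness go back to Stone (1984) and Wegkamp (1999). Lerasle et al. (2016) and Lacour et al. (2017) proved oracle inequalities, and Varet et al. (2019) extended those of Lacour et al. to full matrices. These inequalities concern the density itself, require a bounded density and a finite set of bandwidths, and contain additive remainders. For derivatives with full matrices, the closest result we know is that of Chacón and Duong (2013), who give relative rates of convergence at a fixed smooth density.

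The present paper treats the $r$-th derivative in dimension $d$, the normal kernel and all positive definite matrices. We assume only that the derivative is square integrable, and our constants do not depend on the density. For $d\ge2$ and $r\ge1$ we find the exact worst-case order of two quantities: the error in estimating the smoothed square bias at one matrix, relative to the MISE, and the loss of MISE efficiency in choosing the matrix.

When $r(d-1)>2$, both orders equal $n^{-1/(4r+2)}$, whatever the dimension. This is slower by a power of $n$ than what can be achieved for scalar bandwidths. In the same range, estimating the bias at all matrices simultaneously costs exactly a further factor $\sqrt{\log n}$, while choosing the matrix does not. The upper bounds also cover $r=0$ and $d=1$. Kernels other than the normal one are not treated.

## Multivariate kernel density derivative estimation

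Let $X_1,\dots,X_n$ be independent $d$-variate observations with density $f$ and characteristic function $\varphi$. Let $K_H$ be the $N(0,H)$ density and $K=K_I$. We estimate the vector $D^{\otimes r}f$ of all partial derivatives of order $r$ by $D^{\otimes r}\hat f_H$, where
$$\hat f_H(x)=\frac1n\sum_{i=1}^nK_H(x-X_i).$$

We use the following assumptions and notation.

- $H$ ranges over the cone $\mathcal H$ of symmetric positive definite matrices. Its determinant is $|H|$ and its smallest eigenvalue is $\lambda_H$. We write $H\preceq G$ if $G-H$ is positive semidefinite.
- $f$ belongs to the class $\mathcal F_r$ of densities for which $\mu(dt)=(2\pi)^{-d}|t|^{2r}|\varphi(t)|^2dt$ is a finite measure. Its mass is $\|D^{\otimes r}f\|^2$, where $\|\cdot\|$ is the $L^2$ norm.
- $k_H(t)=\exp(-t^THt/2)$ and $L_H=(-\nabla^T\nabla)^rK_H$.
- $\|Y\|_q=(E|Y|^q)^{1/q}$ for a random variable $Y$ and $q\ge1$.
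- The positive constants $c$, $C$, $n_0$ depend only on $d$, $r$ and, where it appears, $q$. We always assume $n\ge n_0$.

The criteria are $\mathrm{ISE}(H)=\|D^{\otimes r}(\hat f_H-f)\|^2$ and its mean (see Chacón et al. (2011))
$$M(H)=v(H)-\frac{\psi(2H)}n+B(H).\tag{1}$$
Here
$$v(H)=\frac{L_{2H}(0)}n,\qquad B(H)=\int(1-k_H)^2d\mu,\qquad \psi(H)=\int k_H\,d\mu=EL_H(X_1-X_2).$$
Thus $v$ is the asymptotic integrated variance and $B$ is the integrated square bias.

Two rates will occur:
$$\sigma_n=\begin{cases}n^{-d/(2d+4r+8)},&d<2r+4,\\ (\log n/n)^{1/4},&d=2r+4,\\ n^{-1/4},&d>2r+4,\end{cases}\qquad
\rho_n=\begin{cases}\sigma_n,&r(d-1)<2,\\ (\log n/n)^{1/(4r+2)},&r(d-1)=2,\\ n^{-1/(4r+2)},&r(d-1)>2.\end{cases}$$

### Estimate of the integrated square bias

The estimate of Horová et al. (2011), written for general $d$ and $r$, is
$$\hat B(H)=\frac1{n^2}\sum_{i,j=1}^n\Lambda_H(X_i-X_j),\qquad \Lambda_H=L_{4H}-2L_{3H}+L_{2H}.$$
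Its target is the smoothed square bias
$$\tilde B(H)=\int k_H^2(1-k_H)^2d\mu.$$
If $f\in\mathcal F_{r+2}$, dominated convergence gives $B(H)-\tilde B(H)=o(\|\mathrm{vec}\,H\|^2)$ as $H\to0$. We shall not need this smoothness.

**Theorem 1.** *Let $d\ge1$, $r\ge0$ and $f\in\mathcal F_r$. For every $H\in\mathcal H$,*
$$E\hat B(H)=\frac{\Lambda_H(0)}n+\Big(1-\frac1n\Big)\tilde B(H),\qquad \|\hat B(H)-E\hat B(H)\|_q\le C\rho_nM(H).$$
*In particular, $\mathrm{var}\,\hat B(H)\le C\rho_n^2M(H)^2$. Moreover,*
$$\Big\|\sup_{H\in\mathcal H}\frac{|\hat B(H)-E\hat B(H)|}{M(H)}\Big\|_q\le C\rho_n\sqrt{\log n}.$$

Since $\tilde B\le M$, the statistic $\hat B(H)-\Lambda_H(0)/n$ estimates $\tilde B(H)$ with the same accuracy. The next theorem gives matching lower bounds.

**Theorem 2.** *Let $d\ge2$ and $r\ge1$.*

*(i) There is a matrix $H$, depending on $n$, such that every statistic $T$ satisfies*
$$\sup_{f\in\mathcal F_r}P_f\{|T-\tilde B(H)|\ge c\rho_nM(H)\}\ge c.$$

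*(ii) If $r(d-1)>2$, every family of statistics $T(H)$ satisfies*
$$\sup_{f\in\mathcal F_r}P_f\Big\{\sup_{H\in\mathcal H}\frac{|T(H)-\tilde B(H)|}{M(H)}\ge c\rho_n\sqrt{\log n}\Big\}\ge c.$$

## Choice of optimal bandwidth

Horová et al. (2011) balance $\hat B$ against the variance. This is one equation, and it does not determine the shape of $H$. We therefore combine the same $U$-statistics,
$$\hat\psi(H)=\frac1{n(n-1)}\sum_{i\ne j}L_H(X_i-X_j),$$
into the cross-validation function (Rudemo (1982), Bowman (1984), Härdle et al. (1990), Chacón and Duong (2013))
$$CV(H)=v(H)+\Big(1-\frac1n\Big)\hat\psi(2H)-2\hat\psi(H).$$
Its mean is $M(H)-\|D^{\otimes r}f\|^2$. Its infimum is negative, as is seen by letting $H=h^2I$ with $h\to\infty$.

Let $\hat H$ be any statistic in $\mathcal H$ such that $CV(\hat H)\le(1-n^{-2})\inf_{\mathcal H}CV$ whenever this infimum is finite. An exact minimizer qualifies.

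**Theorem 3.** *(i) Let $d\ge1$ and $r\ge0$. For every $f\in\mathcal F_r$,*
$$\Big\|1-\frac{\inf_{\mathcal H}M}{M(\hat H)}\Big\|_q+\Big\|1-\frac{\inf_{\mathcal H}\mathrm{ISE}}{\mathrm{ISE}(\hat H)}\Big\|_q\le C\rho_n.$$

*(ii) Let $d\ge2$ and $r\ge1$. Every bandwidth matrix selector $\tilde H$ satisfies*
$$\sup_{f\in\mathcal F_r}P_f\Big\{1-\frac{\inf_{\mathcal H}M}{M(\tilde H)}\ge c\rho_n\Big\}\ge c.$$

For a class $\mathcal C\subset\mathcal H$ put
$$R_n(\mathcal C)=\inf_{\tilde H}\sup_{f\in\mathcal F_r}E_f\Big\{1-\frac{\inf_{\mathcal C}M}{M(\tilde H)}\Big\},$$
where the infimum is over selectors with values in $\mathcal C$.

**Corollary.** *Let $d\ge2$ and $r\ge1$. For the class of all matrices and for the class of diagonal matrices, $c\rho_n\le R_n\le C\rho_n$. For the scalar matrices $h^2I$, $R_n\le C\sigma_n$.*

The ratio $\sigma_n/\rho_n$ tends to zero if $r(d-1)\ge2$, and it does so like a power of $n$ if $r(d-1)>2$. The table shows the case of the gradient.

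| $d$ | scalar bandwidth (upper bound) | diagonal or full matrix (exact order) |
|---|---|---|
| 2 | $n^{-1/8}$ | $n^{-1/8}$ |
| 3 | $n^{-1/6}$ | $(\log n/n)^{1/6}$ |
| 4 | $n^{-1/5}$ | $n^{-1/6}$ |
| $\ge7$ | $n^{-1/4}$ | $n^{-1/6}$ |

**Remark.** Each selector is compared with the best member of its own class, so the Corollary does not say that scalar bandwidths give better estimates. The least favourable densities depend on $n$, so there is no conflict with faster rates at a fixed smooth density.

## Proofs

### An inequality for the smoothed density

Write $\rho=\rho_n$ and note that $\rho\ge cn^{-1/4}$. Put
$$A(H)=v(H)+B(H),\qquad y(H)=n^{-1}\lambda_H^{-r}\|K_H*f\|_\infty.$$
The following facts come directly from the definitions.

- $nv(H)\asymp\lambda_H^{-r}|H|^{-1/2}$, $\;|D^{\otimes r}K_H|\le C\lambda_H^{-r/2}K_{2H}$ and $|L_H|\le C\lambda_H^{-r}K_{2H}$.
- In the order $\preceq$, $v$ decreases and $B$ increases. Also $\sqrt{B(H+G)}\le\sqrt{B(H)}+\sqrt{B(G)}$.
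- If $cH\preceq H'\preceq CH$, each of $v$, $B$, $y$ has comparable values at $H$ and $H'$.
- Splitting $\mu$ at $t^THt=1$ gives $0<\|D^{\otimes r}f\|^2\le C(nv+B)$. Hence $\inf A>0$.

**Lemma 1.** *For all $H$ we have $y(H)\le C\rho^2\sqrt{v(H)A(H)}$. For scalar $H$, the same holds with $\sigma_n$ in place of $\rho$.*

*Proof.* Fix $x$. Translate, rotate and rescale so that $x$ becomes $0$, $H$ becomes $I$, and the first axis corresponds to $\lambda_H$. Let $f^*$ and $\varphi^*$ be the new density and characteristic function, and let $k=k_I$. Then $(K_H*f)(x)=|H|^{-1/2}(K*f^*)(0)$.

The new frequency variable $s$ satisfies $|t|^2\ge s_1^2/\lambda_H$. Therefore
$$\mathcal E:=\int s_1^{2r}(1-k)^2|\varphi^*|^2ds\le \frac{CB(H)}{nv(H)}.$$
It suffices to prove
$$(K*f^*)(0)\le C\rho^2\big(1+\sqrt{n\mathcal E}\big).\tag{2}$$

Suppose first that $r=0$ or that $H$ is scalar, which includes $d=1$. Then $s_1^{2r}$ may be replaced by $|s|^{2r}$ in $\mathcal E$. With $\epsilon=n^{-1/(d+2r+4)}$, the Cauchy–Schwarz inequality gives
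$$\int k|\varphi^*|\le C\epsilon^d+\Big(\mathcal E\int_{|s|>\epsilon}\frac{k^2\,ds}{|s|^{2r}(1-k)^2}\Big)^{1/2}.$$
We have $\epsilon^d\le C\sigma_n^2$, and the last integral is at most $Cn\sigma_n^4$. This proves (2) with $\sigma_n$ in place of $\rho$.

Now let $d\ge2$ and $r\ge1$. Put $\alpha=\rho^2$, and let $J$ be the largest integer with $2^{Jd}\alpha\le1$. Take a smooth even cut-off $\chi$ which equals $1$ on $|s|\le1$ and $0$ on $|s|\ge2$. Define $Q_0,\dots,Q_J$ by their Fourier transforms
$$\hat Q_0=k(1-\chi),\qquad \hat Q_j(s)=k(s)\{\chi(2^{j-1}s)-\chi(2^js)\}.$$
Then $\|K-\sum_jQ_j\|_\infty\le C\alpha$. By scaling,
$$|Q_j(x)|\le \frac{C2^{-jd}}{(1+2^{-j}|x|)^2},\qquad \int|\hat Q_j|\,ds_2\cdots ds_d\le C2^{-j(d-1)},\qquad \sum_j2^{-4j}|\hat Q_j|\le C(1-k)^2.$$
For real $u$ put $h_j(u)=(Q_j*f^*)(ue_1)$. The Plancherel identity in $u$ and the Cauchy–Schwarz inequality in $s_2,\dots,s_d$ give
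$$\|h_j^{(r)}\|^2\le C2^{-j(d-1)}2^{4j}\mathcal E_j,\qquad \mathcal E_j=2^{-4j}\int s_1^{2r}|\hat Q_j||\varphi^*|^2,\qquad\sum_j\mathcal E_j\le C\mathcal E.$$

Choose a bounded function $\zeta$ supported on $[1,2]$, with integral $1$ and vanishing moments of orders $1,\dots,r-1$. Put $T_j=2^{-j(d-1)}/\alpha$ and $\zeta_j(u)=\zeta(u/T_j)/T_j$. Taylor's formula gives
$$\Big|h_j(0)-\int h_j\zeta_j\Big|\le CT_j^{r-1/2}\|h_j^{(r)}\|\le C\alpha^{1/2-r}2^{j(2-r(d-1))}\mathcal E_j^{1/2}.$$
In each of the three cases in the definition of $\rho$,
$$\alpha^{1-2r}\sum_{j\le J}4^{j(2-r(d-1))}\le Cn\alpha^2.$$
So these errors sum to at most $C\alpha\sqrt{n\mathcal E}$.

It remains to bound $\sum_j|\int h_j\zeta_j|$. For every $z\in\mathbf R^d$,
$$\int|Q_j(ue_1-z)\zeta_j(u)|\,du\le C\alpha\int_{T_j}^{2T_j}\frac{2^{-j}\,du}{(1+2^{-j}|u-z_1|)^2}.$$
At most four indices satisfy $z_1\in[T_j/2,4T_j]$, and for these the last integral is at most $2$. For the other indices it is at most $C2^j/T_j=C\alpha2^{jd}$, which has a bounded sum over $j\le J$. Integrating against $f^*(z)$ gives $\sum_j|\int h_j\zeta_j|\le C\alpha$, and (2) follows. ∎

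Since $0\le\psi(2H)/n\le Cy(H)$, formula (1) and Lemma 1 give
$$(1-C\rho^2)A(H)\le M(H)\le A(H).\tag{3}$$

### The stochastic terms

Let $P$ be the law of $X_1$ and $P_n$ the empirical measure. Hoeffding's decomposition reads
$$\hat\psi(H)-\psi(H)=2\ell(H)+U(H),\qquad \ell(H)=(P_n-P)(L_H*f).$$
Here $U(H)=U_n(L_H)$, and $U_n(g)$ denotes the degenerate part of the $U$-statistic with kernel $g(x-x')$.

If $D^{\otimes r}h\in L^2$, then $|L_H*h|\le C\lambda_H^{-r/2}K_{2H}*|D^{\otimes r}h|$. Jensen's inequality therefore gives
$$P(L_H*h)^2\le Cny(H)\|D^{\otimes r}h\|^2,\qquad \|L_H*h\|_\infty^2\le Cnv(H)\|D^{\otimes r}h\|^2.\tag{4}$$
For $G\succeq H$ we have
$$(L_H-L_G)*f=L_H*h\quad\text{with}\quad \hat h=(1-k_{G-H})\varphi,\qquad\|D^{\otimes r}h\|^2\le B(G).\tag{5}$$

We use four standard tools. Below, $(X_j')$ is an independent copy of the sample and $\varepsilon_i,\varepsilon_j'$ are independent random signs.

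**(a)** A fixed monotone function of polynomials of bounded degree gives a VC-subgraph class. Let $F$ be an envelope of any subclass, $Q$ a finite measure and $0<\delta\le1$. The subclass is covered by $(C/\delta)^C$ balls of radius $\delta\|F\|_{L^2(Q)}$ in $L^2(Q)$ (van der Vaart and Wellner (1996), Section 2.6).

**(b)** Decoupling (de la Peña and Giné (1999), Theorem 3.1.1) and two symmetrizations give, for a class of bounded even functions,
$$\big\|\sup_g|U_n(g)|\big\|_q\le Cn^{-2}\Big\|\sup_g\Big|\sum_{i\ne j}\varepsilon_i\varepsilon'_jg(X_i-X'_j)\Big|\Big\|_q.$$

**(c)** For a matrix $\Gamma$ and $p\ge1$, the Hanson–Wright inequality gives $\|\varepsilon^T\Gamma\varepsilon'\|_p\le C(\sqrt p\,\|\Gamma\|_F+p\|\Gamma\|_{op})$, with an absolute constant (Rudelson and Vershynin (2013)).

**(d)** Bernstein's inequality gives $\|(P_n-P)u\|_q\le C(\sqrt{Pu^2/n}+\|u\|_\infty/n)$.

The next lemma is also standard.

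**Lemma 2.** *Let a class of functions satisfy $|u|\le\beta$ and $Pu^2\le\sigma^2$. Suppose that for every probability measure $Q$ it is covered by $n^C$ balls of radius $\beta/n$ in $L^2(Q)$. Then*
$$\big\|\sup_u|(P_n-P)u|\big\|_q\le C\big(\sigma\sqrt{\log n/n}+\beta\log n/n\big).$$

*Proof.* Let $Y=\sup_uP_nu^2$. Symmetrization and Hoeffding's inequality on an $L^2(P_n)$ net bound the left side by $C(\sqrt{\|Y\|_q\log n/n}+\beta/n)$. The same argument for the functions $u^2$ gives
$$\|Y\|_q\le\sigma^2+C\big(\beta\sqrt{\|Y\|_q\log n/n}+\beta^2/n\big).$$
Hence $\|Y\|_q\le C(\sigma^2+\beta^2\log n/n)$. ∎

**Lemma 3.** *For $(\log n)^{-2}\le\epsilon\le1$ put $\mathcal H_\epsilon=\{H:v(H)\le\epsilon A(H)\}$ and*
$$W_\epsilon=\sup_{H\in\mathcal H_\epsilon}\frac{|U(H)|}{A(H)}+\sup_{H\in\mathcal H_\epsilon,\ G\succeq H}\frac{|\ell(H)-\ell(G)|}{A(H)+B(G)}.$$
*Then $\|W_\epsilon\|_q\le C\rho\,\epsilon^{1/4}\sqrt{\log n}$.*

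*Proof.* Let $\mathcal G=\{\gamma L_H/(nv(H)):0\le\gamma\le1,\ H\in\mathcal H\}$. Each member has the form $p(z)e(z)$, where $p$ is a polynomial of degree at most $2r$, $e(z)=\exp(-z^TH^{-1}z/2)$, and $p^2e\le C$. Truncating $p$ at $\pm n^3$ changes the product by at most $Cn^{-3}$. Apply (a) to the two factors. It follows that, for every probability measure $Q$, the class $\mathcal G$ is covered by $n^C$ balls of radius $Cn^{-3}$ in $L^2(Q)$. By Jensen's inequality the same holds for $\{g*f:g\in\mathcal G\}$ (cf. Nolan and Pollard (1987)).

For the linear term consider
$$u=\frac{(L_H-L_G)*f}{n\{A(H)+B(G)\}}.$$
As $v(G)\le v(H)\le A(H)$, this is a difference of two functions $g*f$ with $g\in\mathcal G$. By (4), (5) and Lemma 1, we have $Pu^2\le C\rho^2\epsilon^{1/2}/n$ and $|u|\le Cn^{-1/2}$. Lemma 2 bounds the $L^q$ norm of $n\sup_u|(P_n-P)u|$ as required.

For the degenerate term write $U(H)/A(H)=nU_n(g_H)$, where $g_H=L_H/(nA(H))\in\mathcal G$. We have $|g_H|\le C\bar g_H$, where
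$$\bar g_H(z)=\frac{v(H)}{A(H)}e^{-z^TH^{-1}z/4}\le1,\qquad \sup_xP\bar g_H(x-\cdot)\le C\rho^2\epsilon^{1/2}$$
by Lemma 1. Let $\Gamma_H$ be the matrix with off-diagonal entries $g_H(X_i-X_j')$ and zero diagonal. Let $R$ be the supremum over $H\in\mathcal H_\epsilon$ of its absolute row and column sums. By (a) and Lemma 2, applied to the functions $\bar g_H(x-\cdot)$, we get $\|R\|_q\le Cn\rho^2\epsilon^{1/2}$. Moreover, $\|\Gamma_H\|_{op}\le R$ and $\|\Gamma_H\|_F^2\le CnR$.

Condition on both samples and take a net of $\{g_H:H\in\mathcal H_\epsilon\}$, of radius $n^{-2}$ and size $n^C$, for the empirical measure of the differences $X_i-X_j'$. By (c) with $p=\max(q,\log n)$, the conditional $L^q$ norm of $\sup_H|\varepsilon^T\Gamma_H\varepsilon'|$ is at most
$$C\big(\sqrt{nR\log n}+R\log n+1\big).$$
Now apply (b). ∎

Near a given matrix no logarithm is needed.

**Lemma 4.** *Let $G\succeq4H'$. Then*
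$$\Big\|\sup_{H'/2\preceq H\preceq4H'}\big(|U(H)|+|\ell(H)-\ell(G)|\big)\Big\|_q\le C\rho\,v(H')^{1/4}\{A(H')+B(G)\}^{3/4}.$$

*Proof.* First fix $H$, and write $v$, $y$ for the values at $H$. By (4), (5) and (d),
$$\|\ell(H)-\ell(G)\|_q\le C\big(\sqrt{yB(G)}+\sqrt{vB(G)/n}\big).$$

Let $g$ be an even function with $|g|\le C\lambda_H^{-r}K_{2H}$. Then $\|g\|_\infty\le Cnv$ and $Eg^2(X_1-X_2)\le Cn^2vy$. Split $\sum_{i\ne j}g^2(X_i-X_j')$ into $n-1$ sums of independent terms, according to $j-i$ modulo $n$. By (d), its $L^q$ norm is at most $C(n^4vy+n^3v^2)$. Hence (b) and (c) give
$$\|U_n(g)\|_q\le C\big(\sqrt{vy}+v/\sqrt n\big).$$
By Lemma 1, both bounds are dominated by the right side in the statement.

Now write $H=H'^{1/2}SH'^{1/2}$ with $I/2\preceq S\preceq4I$, and let $\partial$ be the derivative in an entry of $S$. We have $|\partial L_H|\le C\lambda_H^{-r}K_{2H}$. Also $\partial L_H*f=L_{H/2}*h$, where
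$$|\hat h(t)|\le C\,t^THt\,k_{H/2}(t)|\varphi(t)|\le C(1-k_H(t))|\varphi(t)|.$$
So the same moment bounds hold for $\partial U$ and $\partial\ell$.

For $q>d(d+1)/2$, Morrey's inequality on the fixed convex set of matrices $S$ bounds the $q$-th power of the supremum by the integral of the $q$-th powers of the process and of its first derivatives. Taking expectations proves the lemma for such $q$, and hence for all $q$. ∎

*Proof of Theorem 1.* The mean is obtained by separating the terms with $i=j$. The centred statistic equals
$$\Big(1-\frac1n\Big)\big[2\{\ell(4H)-2\ell(3H)+\ell(2H)\}+U(4H)-2U(3H)+U(2H)\big].$$
Apply Lemma 4 with $H'=H$ and $G=4H$ for the first inequality. Apply Lemma 3 with $\epsilon=1$ for the second. In both cases use (3). ∎

### Nearly optimal matrices

Put $a=\inf A$ and $\mathcal N=\{H:A(H)\le(1+\rho^{1/2})a\}$. The next lemma shows that $\mathcal N$ contains few essentially different matrices with a substantial variance. This is what removes the logarithm in Theorem 3.

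**Lemma 5.** *Let $\mathcal S\subset\mathcal N$ be finite.*

*(i) There is a matrix $G$ with $B(G)\le Ca$ and $G\succeq4H$ for all $H\in\mathcal S$.*

*(ii) Let $(\log n)^{-2}\le\epsilon\le1$ and $\mathcal S_\epsilon=\{H\in\mathcal S:\epsilon/2<v(H)/A(H)\le\epsilon\}$. Then $\mathcal S_\epsilon$ is covered by at most $(C/\epsilon)^{C_1}$ sets $\{H:H'/2\preceq H\preceq2H'\}$ with $H'\in\mathcal S_\epsilon$. The exponent $C_1$ depends only on $d$.*

*Proof.* (i) We use Auerbach's maximal determinant argument. In the union of the ellipsoids $\{H^{1/2}u:|u|\le1\}$, $H\in\mathcal S$, choose $z_1,\dots,z_d$ with the largest absolute determinant. Let $z_l$ lie in the ellipsoid of $H_l$.

By Cramer's rule, every point $z$ of the union is a combination of the $z_l$ with coefficients in $[-1,1]$. Thus $(t^Tz)^2\le d\sum_lt^TH_lt$ for all $t$, and so $H\preceq d\sum_lH_l$ for all $H\in\mathcal S$. Take $G=4d\sum_lH_l$ and use the subadditivity of $\sqrt B$.

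(ii) The functions $1-k_H$, $H\in\mathcal S$, have the envelope $1-k_G$, whose norm in $L^2(\mu)$ is at most $C\sqrt a$. Put $\theta=\epsilon/100$. By (a), $\mathcal S_\epsilon$ splits into $(C/\epsilon)^C$ groups within which
$$\|k_H-k_{H'}\|_{L^2(\mu)}\le\theta\sqrt a.$$

Let $H,H'$ be in one group, and put $H_\theta=H+\theta H'$. Since $e^{-x}(1-e^{-\theta x})\le\theta(1-e^{-x})$ for $x\ge0$,
$$0\le k_H-k_{H_\theta}=k_H(1-k_{\theta H'})\le|k_H-k_{H'}|+\theta(1-k_{H'}).$$
It follows that $B(H_\theta)\le B(H)+\epsilon a/10$. If we had $v(H_\theta)\le v(H)/2$, then
$$A(H_\theta)\le(1+\rho^{1/2})a-\epsilon a/4+\epsilon a/10<a,$$
which is impossible. Hence $v(H_\theta)>v(H)/2$. As $\lambda_{H_\theta}\ge\lambda_H$, this gives $|H_\theta|\le C|H|$, and therefore $\theta H'\preceq CH$. By symmetry, $c\epsilon H'\preceq H\preceq(C/\epsilon)H'$.

Thus, after one congruence transformation, all matrices of a group have eigenvalues in $[c\epsilon,C/\epsilon]$. Partition them into $(C/\epsilon)^C$ cells of diameter $c\epsilon/2$ in the operator norm, and choose one member of each nonempty cell. ∎

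*Proof of Theorem 3(i).* Put
$$Y=\frac1a\sup_{H,H'\in\mathcal N\cup2\mathcal N}\big(|U(H)|+|\ell(H)-\ell(H')|\big).$$
We claim that $\|Y\|_q\le C\rho$. By continuity and monotone convergence, we may replace $\mathcal N$ by a finite subset $\mathcal S$. We may also assume $q\ge8C_1$. Take $G$ from Lemma 5. It suffices to bound the maximum of $|U(H)|+|\ell(H)-\ell(G)|$ over $\mathcal S\cup2\mathcal S$.

Let $\epsilon_0=(\log n)^{-2}$. If $H\in\mathcal H_{\epsilon_0}$, then also $2H\in\mathcal H_{\epsilon_0}$. By Lemma 3, these matrices contribute at most $C\rho a$ in $L^q$.

For dyadic $\epsilon\in[\epsilon_0,1]$, Lemmas 4 and 5 bound the contribution of $\mathcal S_\epsilon\cup2\mathcal S_\epsilon$ by
$$(C/\epsilon)^{C_1/q}\,C\rho\,\epsilon^{1/4}a\le C\rho\,\epsilon^{1/8}a.$$
Summing over $\epsilon$ proves the claim.

Next we use the identities
$$CV(H)-M(H)+\|D^{\otimes r}f\|^2=\Big(1-\frac1n\Big)\{2\ell(2H)+U(2H)\}-2\{2\ell(H)+U(H)\},\tag{6}$$
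$$\mathrm{ISE}(H)-M(H)=2\{\ell(2H)-\ell(H)\}+\Big(1-\frac1n\Big)U(2H)-\frac2n\ell(2H).\tag{7}$$
The last term in (7) is at most $Cy(H)\le C\rho^2A(H)$ in absolute value.

Let $\Omega=\{W_1\le\rho^{3/4}\}$. Lemma 3 with a sufficiently high moment gives $P(\Omega^c)\le C\rho^q$. Comparing $\ell(H)$ and $\ell(H')$ with $\ell(H+H')$, we see from (6) that on $\Omega$
$$|CV(H)-CV(H')-M(H)+M(H')|\le C\rho^{3/4}\{A(H)+A(H')\}\quad\text{for all }H,H'.$$

Fix $H_0$ with $A(H_0)\le(1+1/n)a$. We always have $|CV(H_0)|\le Cna$. On $\Omega$, the last display and (3) therefore give $|\inf CV|\le Cna$. So $CV(\hat H)\le CV(H_0)+Ca/n$, and the same display shows that $\hat H\in\mathcal N$. Applying (6) once more, now on $\mathcal N$, we obtain
$$M(\hat H)\le\inf M+C(Y+\rho^2)a\quad\text{on }\Omega.$$

By (7), $|\mathrm{ISE}-A|\le C\rho^{3/4}A$ on $\Omega$. Hence the infimum of the ISE may be taken over $\mathcal N$, where $|\mathrm{ISE}-M|\le C(Y+\rho^2)a$. Both losses are thus at most $C(Y+\rho^2)$ on $\Omega$, and they never exceed $1$. ∎

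### Lower bounds

As in Hall and Marron (1991), we reduce the problem to testing. We construct two close densities for which two very different matrices compete for the minimum of $M$.

Let $\eta$ be a density with $\eta(x)\asymp(1+|x|)^{-d-1}$ whose Fourier transform $\hat\eta$ is nonnegative and supported in the unit ball. To obtain one, convolve the multivariate Cauchy density with a Schwartz density having such a Fourier transform. Write $x=(x_1,x_\perp)$ and
$$\eta_{a,b}(x)=ab^{d-1}\eta(ax_1,bx_\perp).$$

*Proof of Theorems 2(i) and 3(ii).*

**Step 1: the base density.** Let $\Xi\ge4$ be a constant to be chosen, and let $n$ be large in terms of $\Xi$. Define $J$ and $b$ as follows.

- If $r(d-1)>2$, take $J=1$ and $b=1$.
- If $r(d-1)=2$, take $b=1$ and the largest $J$ with $2^{Jd}\le n^{1/(4r+2)}$.
- If $d=2$ and $r=1$, take $J=1$ and $b=(\Xi^3/n)^{1/8}$.

For $0\le j<J$ put $a_j=2^{j(d-1)}$ and $b_j=2^{-j}b$. Let
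$$f_0=\frac1J\sum_{j<J}\eta_{a_j,b_j},\qquad m=\frac{b^{d+3}}J,\qquad\omega=(nm)^{1/(2r+1)}.$$
In all cases $\omega\to\infty$, and
$$b_j\le1\le a_j\le\frac{\omega b_j}{\Xi},\qquad a_jb_j^{d-1}=b^{d-1},\qquad a_j^{2r}b_j^4=b^4,\qquad \frac{b^{d-1}}{\omega}\asymp\rho^2.$$
Only the constants in the last relation depend on $\Xi$. Let $M_0$, $B_0$, $\varphi_0$ refer to $f_0$.

For fixed $\xi,z>0$ put $H_{\xi,z}=\mathrm{diag}(\xi^2/\omega^2,z^2,\dots,z^2)$. On the box $\{|t_1|\le a_j,\ |t_\perp|\le b_j\}$ we have $t^TH_{\xi,z}t\le b_j^2(\xi^2/\Xi^2+z^2)$. Expand $\varphi_0^2$ as a double sum. The term with indices $i\le j$ is supported on $\{|t_1|\le a_i,\ |t_\perp|\le b_j\}$. It contributes at most
$$CJ^{-2}(a_i/a_j)^{2r+1}b^{d+3}(\xi^2/\Xi^2+z^2)^2$$
to $B_0(H_{\xi,z})$. Summing and adding the variance, we obtain for large $n$
$$M_0(H_{\xi,z})\le Cm\{\xi^{-2r-1}z^{1-d}+(\xi^2/\Xi^2+z^2)^2\}.\tag{8}$$

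In the other direction,
$$B_0(H)\ge cm\quad\text{if }H_{ii}\ge1\text{ for some }i\ge2.\tag{9}$$
Indeed, for a small constant $c_1$ we have $\varphi_0\ge1/(2J)$ on the disjoint boxes
$$\{c_1a_j/2<t_1\le c_1a_j,\ \max_{l\ge2}|t_l|\le c_1b_j\}.$$
As a function of $t_i$, the form $t^THt$ is a nonnegative quadratic with leading coefficient at least $1$. So it exceeds $cb_j^2$ on at least half of the $j$-th box. Each box contributes at least $cJ^{-2}a_j^{2r+1}b_j^{d+3}=cm/J$, which proves (9).

**Step 2: the perturbation.** Put $p=\eta_{\omega/4,1}$ and $g(x)=p(x)\cos(\omega x_1)$. The Fourier transform of $g$ is supported in
$$\Sigma=\{3\omega/4\le|t_1|\le5\omega/4,\ |t_\perp|\le1\},$$
which is disjoint from the support of $\varphi_0$. Also $\int g=0$ and $\|D^{\otimes r}g\|^2\asymp nm$. The two-sided bound on $\eta$ gives $f_0\ge\varpi p$ with $\varpi=cb^{d-1}/\omega\asymp\rho^2$.

For $s$ in a bounded range of positive numbers put
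$$f_s=f_0+\theta_sg,\qquad\theta_s=\frac{\sqrt{sm}}{\|D^{\otimes r}g\|}\asymp\sqrt{s/n}.$$
Since $r\ge1$, we have $\theta_s=o(\varpi)$. So $f_s\ge\varpi p/2$ is a density in $\mathcal F_r$.

The measure $\mu$ of $f_s$ equals that of $f_0$ plus $sm\nu$, where $\nu$ is a probability measure on $\Sigma$. By (1), the MISE under $f_s$ is exactly
$$M_s(H)=M_0(H)+sm\{1-\kappa(H)\},\qquad\kappa(H)=\int\Big\{2k_H-\Big(1-\frac1n\Big)k_H^2\Big\}d\nu.$$
Note that $\int k_Hd\nu\le\kappa(H)\le2\int k_Hd\nu$.

**Step 3: two competing minima.** Let $H_2=H_{1/2,1/2}$. On $\Sigma$ we have $9/64\le t^TH_2t\le1$. Hence $\kappa(H_2)\ge1/2$, and (8) gives $M_0(H_2)\le C_2m$.

Let $0<\delta\le1/2$ and $\tau=2\log(4/\delta)$. If $\kappa(H)>\delta/2$, some $t\in\Sigma$ satisfies $t^THt\le\tau$, so that $\lambda_H\le C\tau/\omega^2$. If in addition $H_{ii}<1$ for all $i\ge2$, Hadamard's inequality in the basis $t,e_2,\dots,e_d$ gives $|H|\le C\tau/\omega^2$. Then $v(H)\ge c\tau^{-r-1/2}m$. Together with (9) and (3), this shows that
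$$\kappa(H)>\delta/2\quad\Longrightarrow\quad M_0(H)\ge\gamma m,\qquad\gamma=c_3\tau^{-r-1/2}.\tag{10}$$
The constants $C_2$ and $c_3$ do not depend on $\delta$ or $\Xi$. Fix $\delta$ so small that $10C_2\delta\le\gamma$.

Let $H_1=H_{\xi,z}$ with $\xi=\Xi^{1/2}$ and $z=\Xi^{-1/(2d-2)}$. By (8), we can now fix $\Xi$ so large that $M_0(H_1)\le\gamma m/4$ and $\kappa(H_1)\le\delta/2$. Define
$$F_1(s)=\inf_{\kappa(H)\le\delta/2}\Big\{\frac{M_0(H)}m-s\kappa(H)\Big\},\qquad F_2(s)=\inf_{\kappa(H)\ge\delta}\Big\{\frac{M_0(H)}m-s\kappa(H)\Big\}.$$
These functions are continuous, and for $s\ge0$ they satisfy
$$-s/4\le F_1(s)\le\gamma/4,\qquad\gamma-2s\le F_2(s)\le C_2-s/2.$$
Their difference $F_1-F_2$ increases at rate at least $\delta/2$. It therefore vanishes at some $s_*\in[\gamma/4,4C_2]$.

If $\delta/2<\kappa(H)<\delta$ and $s\le5C_2$, then (10) gives
$$M_0(H)/m-s\kappa(H)\ge\gamma/2\ge F_1(s)+\gamma/4.$$

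Put $s_\pm=s_*\pm\rho$. Under $f_{s_+}$, every $H$ with $\kappa(H)<\delta$ exceeds the infimum of the MISE by at least $\delta\rho m/2$. Under $f_{s_-}$, the same holds for every $H$ with $\kappa(H)\ge\delta$. In both cases the infimum is at most $Cm$.

**Step 4: testing.** We have
$$\int\frac{(f_{s_+}-f_{s_-})^2}{f_{s_-}}\le\frac{2(\theta_{s_+}-\theta_{s_-})^2}{\varpi}\le\frac Cn.$$
The Kullback–Leibler divergence between the two sample distributions is thus at most $C$. So the error probabilities of any test between them sum to at least $e^{-C}/2$ (Tsybakov (2009), Lemma 2.6). Applying this to the test based on the event $\{\kappa(\tilde H)\ge\delta\}$ proves Theorem 3(ii).

The two values of $\tilde B(H_2)$ differ by $2\rho m\int k_{H_2}^2(1-k_{H_2})^2d\nu\ge c\rho m$, while $M_{s_\pm}(H_2)\le Cm$. The test which chooses the value nearer to $T$ proves Theorem 2(i). ∎

*Proof of Theorem 2(ii).* We use a mixture with random signs, as in Ingster (1987), placed along an unknown direction. Let $\omega=\lfloor n^{1/(2r+1)}\rfloor$ and $N=\lfloor\omega/2\rfloor$. For $1\le i\le N$ put
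$$u_i=(\cos(2i/\omega),\sin(2i/\omega),0,\dots,0)^T.$$
The points $0$ and $\pm3lu_i$, for integers $\omega<l\le2\omega$, are at distance at least $3$ from each other. For signs $\xi_l$ define
$$f_{i,\xi}(x)=\eta(x)\Big\{1+\epsilon\sum_{\omega<l\le2\omega}\xi_l\cos(3l\,u_i^Tx)\Big\},\qquad\epsilon^4=\frac{\log N}{n^2\omega}.$$
As $\epsilon\omega\to0$, these are densities in $\mathcal F_r$.

Because $\hat\eta$ is supported in the unit ball, $\int f_{i,\xi}f_{i',\xi'}/\eta$ equals $1+\epsilon^2\xi^T\xi'/2$ if $i=i'$, and $1$ otherwise. Let $i$ and $\xi$ be uniformly distributed. The likelihood ratio of the resulting mixture of sample distributions, with respect to the sample distribution under $\eta$, has second moment at most
$$1+N^{-1}\cosh^{\omega}(n\epsilon^2/2)\le1+N^{-7/8}.$$
Hence the error probabilities of any test between them sum to at least $1-o(1)$.

Put $G_i=\omega^{-2}u_iu_i^T+I-u_iu_i^T$. Under all the densities considered, $M(G_i)\le v(G_i)+\|D^{\otimes r}f\|^2\le C$. On the unit balls around the points $\pm3lu_i$ we have $9\le t^TG_it\le50$. So replacing $\eta$ by $f_{i,\xi}$ increases $\tilde B(G_i)$ by at least
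$$c\epsilon^2\omega^{2r+1}\ge c'\rho\sqrt{\log n}.$$
Reject $\eta$ when, for some $i$, $T(G_i)$ exceeds the value of $\tilde B(G_i)$ under $\eta$ by more than $c'\rho\sqrt{\log n}/2$. This test is correct whenever the supremum in the theorem is below a sufficiently small multiple of $\rho\sqrt{\log n}$. The assertion follows. ∎

*Proof of the Corollary.* For all matrices, the result is Theorem 3.

The proof of Theorem 3(i) uses only that the class of matrices is closed under sums and positive multiples. It therefore applies to diagonal and to scalar matrices. For scalar matrices, Lemma 1 holds with $\sigma_n\ge cn^{-1/4}$, and so it also holds for the comparable matrices which occur in Lemma 4. This gives the bound $C\sigma_n$.

Finally, $H_1$ and $H_2$ in Step 3 are diagonal. The proof of Theorem 3(ii) is thus unchanged when all infima are taken over diagonal matrices. ∎

## REFERENCES

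Bowman, A.W. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika*, **71**, pp. 353–360.

Chacón, J.E. and Duong, T. (2013). Data-driven density derivative estimation, with applications to nonparametric clustering and bump hunting. *Electronic Journal of Statistics*, **7**, pp. 499–532.

Chacón, J.E., Duong, T. and Wand, M.P. (2011). Asymptotics for general multivariate kernel density derivative estimators. *Statistica Sinica*, **21**, pp. 807–840.

de la Peña, V.H. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer, New York.

Hall, P. and Marron, J.S. (1991). Lower bounds for bandwidth selection in density estimation. *Probability Theory and Related Fields*, **90**, pp. 149–173.

Härdle, W., Marron, J.S. and Wand, M.P. (1990). Bandwidth choice for density derivatives. *Journal of the Royal Statistical Society, Series B*, **52**, pp. 223–232.

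Horová, I., Koláček, J. and Vopatová, K. (2013). Full bandwidth matrix selectors for gradient kernel density estimate. *Computational Statistics and Data Analysis*, **57**, pp. 364–376.

Horová, I., Koláček, J., Vopatová, K. and Zelinka, J. (2011). Contribution to bandwidth matrix choice for multivariate kernel density estimate. In *Proceedings of the 58th ISI World Statistics Congress*.

Horová, I. and Zelinka, J. (2007). Contribution to the bandwidth choice for kernel density estimates. *Computational Statistics*, **22**, pp. 31–47.

Ingster, Yu.I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*, **31**, pp. 333–337.

Lacour, C., Massart, P. and Rivoirard, V. (2017). Estimator selection: a new method with applications to kernel density estimation. *Sankhyā A*, **79**, pp. 298–335.

Lerasle, M., Magalhães, N. and Reynaud-Bouret, P. (2016). Optimal kernel selection for density estimation. In *High Dimensional Probability VII*, Birkhäuser, pp. 425–460.

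Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. *Annals of Statistics*, **15**, pp. 780–799.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, **18**, no. 82.

Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. *Scandinavian Journal of Statistics*, **9**, pp. 65–78.

Stone, C.J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Annals of Statistics*, **12**, pp. 1285–1297.

Taylor, C.C. (1989). Bootstrap choice of the smoothing parameter in kernel density estimation. *Biometrika*, **76**, pp. 705–712.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Varet, S., Lacour, C., Massart, P. and Rivoirard, V. (2019). Numerical performance of Penalized Comparison to Overfitting for multivariate kernel density estimation. arXiv:1902.01075.

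Wegkamp, M.H. (1999). Quasi-universal bandwidth selection for kernel density estimators. *Canadian Journal of Statistics*, **27**, pp. 409–420.

Wu, T.-J. and Tsai, M.-H. (2004). Root $n$ bandwidths selectors in multivariate kernel density estimation. *Probability Theory and Related Fields*, **129**, pp. 537–558.

## Keywords

density derivative, bandwidth matrix, integrated square bias, minimax rate
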